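# When Can Independent Subnetwork Training Converge Exactly? A Volume Law and a Sharp Overlap Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Subnetwork Training (IST) splits a model into disjoint parts, trains each part on a different worker, and pastes the results together. Only the model survives from one round to the next. Even on quadratic problems, the standard method stops in a neighborhood of the solution. We ask whether this is caused by its local update or by the split-and-paste structure itself. If all $n$ workers have the same loss, we give a schedule of partitions that converges linearly to the exact minimizer with no additional memory. If $n\ge 3$ workers have different Hessians, no choice of linear local rules can do so. On almost every problem, a sequence of rounds that keeps the minimizer fixed must preserve volume, and therefore cannot contract. A quantitative form of this law limits even time-varying rules to polynomial rates. The obstruction persists until a round may contain $n-2$ duplicated parameters, and at exactly this overlap linear convergence returns.

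## 1 Introduction

Large models are trained on many machines, and two resources limit how far this can go: the memory of a worker and the bandwidth between workers. Independent Subnetwork Training (Yuan et al., 2022) saves on both. In each round the parameters are divided among the workers, every worker trains its part in isolation, and the parts are reassembled. No parameter is duplicated, and no auxiliary vector is stored between rounds.

### 1.1 The need for exact convergence

**The neighborhood.** Shulgin and Richtárik (2024) analyzed IST on quadratic problems and found that it generally misses the solution, with homogeneous as well as heterogeneous data. They observed that a round started at the minimizer can move away from it, and proposed algorithmic modifications as future work. Related analyses retain a residual error (Deng et al., 2025) or change the objective (Demidovich et al., 2023).

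**Extra state.** The usual remedy in distributed optimization is to store control variates (Karimireddy et al., 2020; Mishchenko et al., 2022). This spends the memory that IST was designed to save, which suggests the following question.

> Keep the structure of IST, but choose the local updates and the partitions freely. Can the method then converge linearly to the true minimizer?

### 1.2 Summary of contributions

- With homogeneous data it can. A cycle of fewer than $8n$ rounds contracts the error at the rate of a gradient step, up to a constant (Theorem 1).
- With heterogeneous data and $n\ge3$ it cannot. Every cycle that fixes the minimizer has determinant one on almost every problem (Theorem 2). This holds for arbitrary measurable dependence of the local rules on the local Hessians.
- Bounded time-varying rules that can recover from a perturbation converge at most polynomially fast (Theorem 3).
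- The smallest overlap that permits linear convergence is exactly $n-2$ parameters in a round (Theorem 4). For rules that respect separability, the smallest total overlap in a cycle is exactly $(n-2)d$ (Corollary 2).

## 2 Formalism and setup

We use the quadratic model of Shulgin and Richtárik (2024):

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^\top L_ix-x^\top b_i,\qquad L_i\succ0. \tag{1}
$$

Put $\Sigma=\sum_iL_i$, $\bar L=\Sigma/n$ and $\bar b=\frac1n\sum_ib_i$, so that $x^\star=\bar L^{-1}\bar b$. Let $\mu I\preceq\bar L\preceq\lambda I$ and $\kappa=\lambda/\mu$. In the positive results $d=nq$, where the subnetwork size $q$ is even. "Almost every" refers to Lebesgue measure on the data.

**Definition 1 (Round).** A round consists of sets $S_1,\dots,S_n$ covering $[d]$ and Borel functions $A_i(L_i)$, $B_i(L_i)$, whose values are $d\times d$ matrices vanishing outside $S_i\times S_i$. It performs the update

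$$
x\ \leftarrow\ \sum_{i=1}^n\big(A_i(L_i)\,x+B_i(L_i)\,b_i\big). \tag{2}
$$

Thus worker $i$ receives the coordinates in $S_i$ and returns the $i$-th summand. Averaging weights are absorbed into $A_i$ and $B_i$.

For example, let the $S_i$ form a partition, with coordinate projections $P_i$. One gradient step with permutation sketches $nP_i$ (Szlendak et al., 2022) has $A_i=P_i-\gamma nP_iL_iP_i$ and $B_i=\gamma P_i$. The definition also covers any fixed number of local steps, momentum within a round, proximal steps, exact local solves, and local preconditioning.

**Definition 2 (Overlap).** The *overlap* of a round is $\sum_i|S_i|-d$. Link two workers if their sets intersect, and call the connected components *clusters*. A round is *fragmented* if every cluster has at most $n-2$ workers.

A cluster of $k$ workers requires overlap at least $k-1$. Hence every round with overlap at most $n-3$ is fragmented. IST has overlap zero.

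A *cycle* is a sequence of $T$ rounds, and it is fragmented if all its rounds are. It acts as $x\mapsto Mx+\sum_iN_ib_i$. We define its *defect* by

$$
F=I-M-N_1\Sigma .
$$

To interpret it, take $b_1=\Sigma v$ and $b_2=\dots=b_n=0$. Then $x^\star=v$, and the output $x^+$ of the cycle satisfies

$$
x^+-v=M(x-v)-Fv. \tag{3}
$$

So a cycle that fixes the minimizer for all linear terms has $F=0$. We write $x^k$ for the model after $k$ cycles.

### 2.1 Issues with existing approaches

Existing negative results for IST compute the limit of one specified update. They leave open that a different update might work.

A single round is certainly too short. Suppose the data are homogeneous and a worker sees only $\bar L_{SS}$ and $\bar b_S$, where $S\ne[d]$. By varying the unseen data, one can make $x^\star_S$ any vector. A local rule that never moves $x^\star_S$ is therefore the identity. An exact method has to leave the minimizer and return to it later, which is why we study cycles.

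### 2.2 Simplifications taken

**(a)** The losses are quadratic and local computations are exact.

**(b)** Local rules are linear in $(x,b_i)$. Appendix C treats differentiable nonlinear rules.

**(c)** The model is the only state kept between rounds. This restriction is essential, as discussed in Section 5.

In the negative results, the sets may have any size and a rule may use all of $L_i$. In the positive results, worker $i$ uses only the submatrix indexed by $S_i$.

## 3 Results in the homogeneous case

Fix $r$ with $2r\mid q$ and divide the coordinates into $m=d/r$ blocks of size $r$. Write $x_a$, $b_i^a$ and $L_i^{ac}$ for the corresponding blocks. The following procedure carries out a block Gauss–Seidel sweep in place.

> **Algorithm 1 (one cycle, with $\gamma=1/\lambda$).**
>
> 1. Number the blocks $1,\dots,m$ in a fresh uniformly random order.
> 2. For $t=2,\dots,2m$:
>    - for all $a<c$ with $a+c=t$, set $x_a\leftarrow x_a-\gamma\bar L^{ac}x_c$;
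>    - if $t=2a$, run $\mathrm{Open}(a)$.
> 3. For $t=2,\dots,2m$:
>    - for all $a<c$ with $a+c=t$, set $x_c\leftarrow x_c-\gamma\bar L^{ca}x_a$;
>    - if $t=2a$, run $\mathrm{Close}(a)$.

When $f_i\equiv f$, we let $\mathrm{Open}(a)$ be $x_a\leftarrow x_a-\gamma(\bar L^{aa}x_a-\bar b^a)$ and let $\mathrm{Close}(a)$ do nothing. Every operation then needs only gradients of a submodel with at most two blocks.

**Theorem 1.** *Let $f_i\equiv f$ and $r=q/2$. One cycle of Algorithm 1 can be executed in fewer than $8n$ rounds, each a partition into $n$ sets of size $q$. The iterates satisfy*

$$
\mathbb E f(x^k)-f(x^\star)\le\Big(1-\frac1{8\kappa}\Big)^k\big(f(x^0)-f(x^\star)\big). \tag{4}
$$

*Any fixed ordering of the blocks also gives linear convergence.*

Thus $O(n\kappa\log(1/\varepsilon))$ rounds reach relative accuracy $\varepsilon$, with the same memory and communication per round as IST.

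For a repeated cycle whose rules see only their own submatrices, the length is optimal up to a constant. Every pair of coordinates must lie in a common set at some time, since $x^\star$ depends on the corresponding Hessian entry. This takes at least $(d-1)/(q-1)\ge n$ rounds.

## 4 Irreducible error in the heterogeneous case

With different Hessians, the off-diagonal operations of Algorithm 1 cause no difficulty, because workers can contribute to them one after another. The diagonal operation does not decompose in this way. We now show that no other design avoids the problem.

### 4.1 Conservation of volume

**Theorem 2.** *Let $n\ge3$ and consider any fragmented cycle. For almost every $(L_1,\dots,L_n)$,*

$$
F=0\quad\Longrightarrow\quad\det M=1 .
$$

The proof examines tuples of Hessians with $\Sigma=0$, where $F=0$ forces $M=I$. On the other hand, $\det M$ is a product of factors, each involving at most $n-2$ workers. We show that such a product, if algebraic, can equal one on $\{\Sigma=0\}$ only by being constant.

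No actual problem has $\Sigma=0$, and measurable rules have no analytic continuation. We get around this by treating the coefficients of the rules as additional variables and passing to a Zariski closure.

**Corollary 1.** *Let $n\ge3$ and draw the cycles independently from a fixed distribution on countably many fragmented cycles. For almost every problem (1), the iterates started at $x^0=0$ satisfy $\mathbb E\|x^k-x^\star\|^2\not\to0$.*

This covers a repeated cycle of any length, as well as random partitions with any fixed local rule. It also applies to arbitrarily mild heterogeneity, since the exceptional set has measure zero.

### 4.2 Time-varying rules

Decreasing step sizes fall outside Corollary 1, so we next let the cycle change with $k$. Call the method *self-correcting* on a problem if $M_k\cdots M_{k_0}\to0$ as $k\to\infty$, for every $k_0$. This means that a perturbation introduced after any cycle is eventually forgotten.

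**Theorem 3.** *For all $n\ge3$, $d$ and $T$ there is a finite exponent $p$ with the following property. Take any sequence of fragmented cycles of length $T$ whose coefficient matrices, for each fixed $L_i$, stay bounded over time. For almost every problem (1) on which the method is self-correcting, the iterates started at $x^0=0$ satisfy*

$$
\limsup_{k\to\infty}\,k^p\,\|x^k-x^\star\|=\infty .
$$

In particular, a linear rate valid from every starting point and starting cycle is impossible. For randomized methods, the theorem applies to each realization of the data-independent randomness.

**Remark.** The exponent must be allowed to grow with $T$. The field $-\nabla f$ is a finite sum of affine fields, each involving one worker and at most two coordinates. Their exact flows are rounds without overlap. A classical composition method of order $s$ (Yoshida, 1990), with steps $\gamma_k=(s+1)/(\mu k)$, gives

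$$
\|x^{k+1}-x^\star\|\le\big(e^{-\mu\gamma_k}+C\gamma_k^{s+1}\big)\|x^k-x^\star\|+C\gamma_k^{s+1}.
$$

This method is self-correcting and has error $O(k^{-s})$. So every polynomial rate is attainable with some cycle length, while a linear rate is attainable with none.

### 4.3 The overlap that is needed

For heterogeneous data, we run Algorithm 1 with

$$
\begin{aligned}
\mathrm{Open}(a):&\quad x_a\leftarrow x_a-\frac\gamma n\sum_{i<n}\big(L_i^{aa}x_a-b_i^a\big),\\
\mathrm{Close}(a):&\quad x_a\leftarrow\Big(I+\frac\gamma nL_n^{aa}\Big)^{-1}\Big(x_a+\frac\gamma nb_n^a\Big).
\end{aligned}\tag{5}
$$

This is a forward–backward step: $n-1$ workers share the block, and the last worker later applies a proximal map alone.

**Theorem 4.** *Let $n\ge2$ and $2r\mid q$. With (5), one cycle of Algorithm 1 takes at most $5nd/r$ rounds, on sets of size at most $q+r$. The overlap is $(n-2)r$ in $d/r$ of these rounds and zero in the others. The bound (4) holds, and any fixed ordering also gives linear convergence.*

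For $r=1$ the overlap is at most $n-2$, whereas Theorems 2 and 3 apply whenever it is at most $n-3$. The threshold is therefore exactly $n-2$. In particular, disjoint subnetworks suffice for two workers and fail for three.

For $r=q/2$ a cycle has at most $10n^2$ rounds, and duplicated parameters make up an $O(1/n)$ fraction of the traffic.

The total overlap in a cycle is $(n-2)d$ for every $r$. This is also optimal under a mild condition. Say that the rules *respect separability* if $A_i$ and $B_i$ are diagonal whenever $L_i$ is. Gradient, momentum and proximal steps all have this property, as does Algorithm 1.

**Corollary 2.** *Let $n\ge3$. Suppose a cycle respects separability and, when repeated from $x^0=0$, converges to $x^\star$ on every problem with $\frac12I\preceq L_i\preceq2I$. Then each coordinate is held by at least $n-1$ workers in some round. Consequently, the overlaps in the cycle sum to at least $(n-2)d$.*

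### 4.4 Comparison to previous works

**Subnetwork training.** Shulgin and Richtárik (2024) identify the limit of a particular update. Deng et al. (2025) prove upper bounds with a residual term for random and rolling masks. Our lower bounds apply to all rules of the form (2). They also separate two cases in which the standard update fails alike: exact linear convergence can be recovered with homogeneous data, but not with heterogeneous data.

**Fixed points in federated learning.** Pathak and Wainwright (2020) show that local gradient and proximal methods can have incorrect fixed points. With full participation and a stateless server, this can be repaired by taking a single gradient step. Our results show that no linear local rule gives such a repair once every round omits two clients. Indeed, setting $S_i=\emptyset$ for absent clients makes those rounds fragmented.

**Operator splitting.** The closest impossibility theorem known to us is due to Ryu (2020). It says that no scheme built from resolvents and fixed scalars, with a $d$-dimensional state, encodes the zeros of all sums of three maximal monotone operators. Malitsky and Tam (2023) determine the minimal state for schemes that use each of $n$ resolvents once.

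Those schemes may hold intermediate vectors within an iteration, so neither their results nor ours contain the other. Our obstruction already appears for almost every quadratic problem, allows arbitrary matrix-valued and time-varying rules, and bounds the rate of convergence.

**Gauss–Seidel methods.** The sweep computed by Algorithm 1 is classical, and our estimate of its rate follows the argument of Oswald and Zhou (2017). In-place triangular updates and wavefront schedules (Lamport, 1974) are also standard. The contribution of Theorems 1 and 4 is to execute the sweep under the constraints of IST, with the least possible overlap.

## 5 Conclusions and Future Work

On quadratic problems, the structure of IST is compatible with exact linear convergence when the data are homogeneous. With three or more heterogeneous workers it is not, and an overlap of $n-2$ is necessary and sufficient to restore it.

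The negative results have limits. They concern exact convergence and its rate, and give no numerical lower bound on the size of the neighborhood. The exponent in Theorem 3 is not explicit.

They also rely on the absence of extra state. One additional number, carried between rounds, is enough to accumulate a partial derivative and run coordinate descent, one coordinate at a time. It would be valuable to determine the general trade-off between spare memory and cycle length, and whether the homogeneous method admits a numerically stable acceleration without a momentum vector.

## Appendix A. Basic and auxiliary facts

Open, closed and dense refer to the Zariski topology over $\mathbb C$. A set is constructible if it is a finite Boolean combination of closed sets.

**Fact 1 (Chevalley's theorem and standard consequences).** Polynomial images of constructible sets are constructible. A dense constructible subset of $\mathbb C^N$ contains a nonempty open set. A constructible subset of a line is finite or cofinite. Finitely many nonempty open subsets of $\mathbb C^N$ have a common point.

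**Fact 2 (Rosenlicht, 1961; see Knop et al., 1989).** Let $Z_1,\dots,Z_n$ be irreducible complex affine varieties. A polynomial function with no zero on $Z_1\times\dots\times Z_n$ equals $\prod_i\phi_i(z_i)$ there, where each $\phi_i$ is a polynomial function with no zero on $Z_i$.

**Fact 3 (Carbery and Wright, 2001).** Let $V$ be a nonzero real polynomial of degree at most $e\ge1$, and let $X$ be uniform on a convex body. There is a constant $C$, depending on $V$ and the body, such that $\mathbb P(|V(X)|\le u)\le Cu^{1/e}$ for all $u>0$.

**Fact 4 (Grid inequality).** Let $X_1,\dots,X_n$ be independent, with $\mathbb P((X_1,\dots,X_n)\in\mathcal B)=\delta$. Draw $G$ independent copies of each $X_i$. With probability at least $\delta^{G^n}$, all $G^n$ resulting tuples lie in $\mathcal B$.

*Proof.* Pass from one copy to $G$ copies for one index at a time. Conditionally on the other variables, this raises the probability of the event to the power $G$. Jensen's inequality gives the claim after $n$ steps. ∎

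## Appendix B. Proofs

### B.1 Linear convergence: proof of Theorems 1 and 4

**Number of rounds.** For a fixed $t$, the pairs $\{a,c\}$ with $a+c=t$ are mutually disjoint and avoid block $t/2$.

In the homogeneous case $m=2n$, so each $t$ involves at most $n$ operations, each on at most $q$ coordinates. Give them to different workers, and fill up the sets with the unused blocks, which are returned unchanged. This takes $2(2m-1)<8n$ rounds.

In the heterogeneous case, the update $x_a\leftarrow x_a-\gamma\bar L^{ac}x_c$ is the composition of the $n$ commuting updates $x_a\leftarrow x_a-\frac\gamma nL_i^{ac}x_c$. There are at most $m/2=nq/(2r)$ pairs for each $t$. They fit into a partition of $[d]$ into $n$ sets of size $q$, with no pair split. Rotating these sets among the workers performs all the pair updates in $n$ rounds.

For $\mathrm{Open}(a)$, take a partition in which worker 1 holds block $a$, and also give this block to workers $2,\dots,n-1$. On that block, worker $i<n$ returns

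$$
\frac{x_a}{n-1}-\frac\gamma n\big(L_i^{aa}x_a-b_i^a\big).
$$

This is one round with overlap $(n-2)r$. The operation $\mathrm{Close}(a)$ is one round without overlap. The total is $2(2m-1)n+2m\le5mn$ rounds.

**The map computed by a cycle.** In the first pass, block $a$ is used by other blocks only at times $t<2a$, and is modified only at times $t\ge2a$. Hence all these uses, and $\mathrm{Open}(a)$, see its old value. In the second pass, it is modified only at times $t\le2a$, and is used by other blocks only afterwards. Hence these uses see its final value.

Let $g=\nabla f(x)$ and $\Delta=x^+-x$. Write $\bar L=D+K+K^\top$, where $D$ is block diagonal and $K$ is strictly block lower triangular in the chosen order. Collecting the updates gives

$$
(\Gamma+K)\Delta=-g. \tag{6}
$$

Here $\Gamma$ is block diagonal, with blocks $\lambda I$ in the homogeneous case and $\lambda I+L_n^{aa}/n$ in the heterogeneous case. Since $L_n/n\preceq\bar L$, in both cases $\lambda I\preceq\Gamma\preceq2\lambda I$.

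**Descent.** By (6) and $D\preceq\lambda I$,

$$
f(x)-f(x^+)=\Delta^\top(\Gamma+K)\Delta-\tfrac12\Delta^\top\bar L\Delta=\Delta^\top\big(\Gamma-\tfrac12D\big)\Delta\ge\tfrac\lambda2\|\Delta\|^2. \tag{7}
$$

Also $\|g\|^2\ge2\mu(f(x)-f(x^\star))$. For a fixed order, these inequalities and $\|g\|\le\|\Gamma+K\|\,\|\Delta\|$ give linear convergence.

For a random order, put $H=\bar L-D$, so that $\|H\|\le\lambda$. The vector $(K^\top g)_a$ is the sum of $H^{ac}g_c$ over the blocks $c$ that follow $a$. One given block follows $a$ with probability $1/2$, and two given blocks both do with probability $1/3$. Therefore

$$
\mathbb E\|K^\top g\|^2=\tfrac13\|Hg\|^2+\tfrac16\sum_{a,c}\|H^{ac}g_c\|^2\le\tfrac12\lambda^2\|g\|^2 .
$$

It follows that

$$
\mathbb E\|(\Gamma+K^\top)g\|^2\le(2+2^{-1/2})^2\lambda^2\|g\|^2\le8\lambda^2\|g\|^2.
$$

By (6), $\|g\|^2=-\langle(\Gamma+K^\top)g,\Delta\rangle$. The Cauchy–Schwarz inequality now gives $\mathbb E\|\Delta\|^2\ge\|g\|^2/(8\lambda^2)$. Inserting this into (7), we obtain

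$$
f(x)-\mathbb Ef(x^+)\ge\frac{\|g\|^2}{16\lambda}\ge\frac{f(x)-f(x^\star)}{8\kappa},
$$

which proves (4). ∎

### B.2 The algebraic volume law

Let $n\ge3$ and fix the sets $S_i$ in all $T$ rounds of a fragmented cycle. The *record* $z_i$ of worker $i$ lists the entries of $L_i$ and of its coefficient matrices $A_i,B_i$ in all rounds. We now regard these entries as free complex variables, subject only to the symmetry of $L_i$ and the support condition of Definition 1. Let $\mathbb S$ be the space of complex symmetric $d\times d$ matrices, and let $\ell(z_i)\in\mathbb S$ be the Hessian part of a record.

The entries of $M$ and $F$ are polynomials in $(z_1,\dots,z_n)$ with integer coefficients. In each round, the matrix $\sum_iA_i$ is block diagonal with respect to the coordinates held by the different clusters. Hence:

$$
\det M\text{ is a product of polynomials, each involving at most }n-2\text{ records.} \tag{8}
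$$

**Lemma 1.** *Let $X_1,\dots,X_n$ be sets of complex records such that each $\ell(X_i)$ is dense in $\mathbb S$. If $F=0$ on $X_1\times\dots\times X_n$, then $\det M=1$ at some point of this product.*

*Proof.* The closure of $X_i$ has finitely many irreducible components, and each of them meets $X_i$. At least one component $Z_i$ has dense image under $\ell$. By Fact 1, $\ell(Z_i)$ contains a nonempty open set $U_i$.

Taking closures one factor at a time shows that $F=0$ on $Z=\prod_iZ_i$. It suffices to prove that $\det M\equiv1$ on $Z$.

*Step 1: $\det M$ has no zero on $Z$.* Call a point of $Z$ *balanced* if $\sum_i\ell(z_i)=0$. At a balanced point, $F=0$ gives $M=I$.

Any choice of records for at most $n-2$ workers extends to a balanced point. Indeed, for two remaining workers $i,j$ and any $w\in\mathbb S$, the open sets $U_i$ and $w-U_j$ intersect. Thus every value taken on $Z$ by a factor in (8) is also taken at a balanced point, and so is nonzero.

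By Fact 2,

$$
\det M=\prod_{i=1}^n\phi_i(z_i)\quad\text{on }Z,
$$

where the $\phi_i$ have no zeros. This product equals one at balanced points.

*Step 2: $\phi_i$ depends only on the Hessian.* Two records in $Z_i$ with the same Hessian can be extended to balanced points by the same choice of the other records. Their values of $\phi_i$ therefore agree. Write $\phi_i=h_i\circ\ell$.

*Step 3: a functional equation.* Fix $z_4,\dots,z_n$, if there are any. There is $w_0\in\mathbb S$ such that

$$
h_1(u)\,h_2(v)\,h_3(w_0-u-v) \tag{9}
$$

is constant whenever its three arguments lie in $U_1,U_2,U_3$, respectively.

We claim that, for each $w\in\mathbb S$, the ratio $h_1(u+w)/h_1(u)$ is the same for all $u$ with $u,u+w\in U_1$. Given two such points $u$ and $u'$, use Fact 1 to choose $v$ with

$$
v,\ v+w\in U_2,\qquad w_0-u-v-w\in U_3,\qquad w_0-u'-v-w\in U_3 .
$$

Comparing (9) at $(u+w,v)$ and at $(u,v+w)$ shows that the ratio at $u$ equals $h_2(v+w)/h_2(v)$. The same comparison applies to $u'$, which proves the claim.

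*Step 4: $\phi_1$ is constant.* Suppose not. Since $Z_1$ is irreducible, $\phi_1$ takes infinitely many values on its nonempty open subset $Z_1\cap\ell^{-1}(U_1)$. By Fact 1, $h_1(U_1)$ is cofinite in $\mathbb C$. We can therefore find $u,u+w\in U_1$ with $h_1(u+w)=-h_1(u)$.

All but finitely many points of the line $u+\mathbb Cw$ lie in $U_1$. By Step 3, the values $h_1(u+kw)$, for large integers $k$, alternate between some $y\ne0$ and $-y$.

The sets $\ell(\phi_1^{-1}(y))$ and $\ell(\phi_1^{-1}(-y))$ are constructible, and they are disjoint by Step 2. Each meets the line in an infinite set, and hence in a cofinite set. This is a contradiction.

By symmetry, all the $\phi_i$ are constant. Their product is one at a balanced point, so $\det M\equiv1$ on $Z$. ∎

### B.3 A quantitative volume law

We first turn Lemma 1 into a polynomial identity on a finite grid. Given records $z_{ij}$ and a multi-index $J=(j_1,\dots,j_n)$, write $z_J=(z_{1j_1},\dots,z_{nj_n})$.

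**Lemma 2.** *There are integers $G,\nu\ge1$, a nonzero polynomial $V$ in the Hessians $\ell(z_{ij})$ with $i\le n$ and $j\le G$, and matrices $Q_J$ of polynomials in these records, all with rational coefficients, such that*

$$
V\prod_{J\in[G]^n}\big(\det M(z_J)-1\big)^\nu=\sum_{J\in[G]^n}\big\langle Q_J,F(z_J)\big\rangle . \tag{10}
$$

*Proof.* We use the Rabinowitsch trick. Introduce formal records $z_{ij}$ for all $j\in\mathbb N$, and additional variables $y_J$ for $J\in\mathbb N^n$. Let $\mathbb K$ be the field of rational functions over $\mathbb Q$ in the free entries of the Hessians. In the polynomial ring over $\mathbb K$ in all remaining variables, consider the ideal generated by the entries of every $F(z_J)$ and by every

$$
1-y_J\big(\det M(z_J)-1\big).
$$

Suppose this ideal is proper. The quotient by a maximal ideal containing it is a countable field that contains $\mathbb K$, and it embeds in $\mathbb C$. We obtain complex records satisfying $F(z_J)=0$ and $\det M(z_J)\ne1$ for every $J$. Their free Hessian entries are algebraically independent over $\mathbb Q$.

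For each $i$, the set $\{\ell(z_{ij})\}_j$ is then dense in $\mathbb S$. To see this, evaluate any $k$ distinct monomials at the first $k$ Hessians. The determinant of the resulting matrix is a nonzero rational polynomial in algebraically independent numbers, so it is nonzero. Hence no nonzero complex polynomial vanishes on the whole set. This contradicts Lemma 1.

The ideal therefore contains $1$, and an expression for $1$ involves only indices up to some $G$. The polynomial $\det M-1$ is nonzero, since it equals $-1$ when all coefficient matrices vanish. Substitute $y_J=1/(\det M(z_J)-1)$ into the expression and clear denominators. This gives (10). ∎

We return to real problems, where $z_i$ is a Borel function of $L_i$. Let $\mathbb P_R$ denote probability when the $L_i$ are independent and uniform on the convex set $\{L\succ0:\|L\|\le R\}$.

**Lemma 3.** *There is $\alpha=\alpha(n,d,T)>0$, and for each $R$ a constant $C_R=C_R(n,d,T)$, such that every fragmented cycle of length $T$ satisfies*

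$$
\mathbb P_R\Big(\max_i\|z_i\|\le R,\ \ \|F\|\le\varepsilon,\ \ |\det M-1|\ge\eta\Big)\le\frac{C_R\,\varepsilon^\alpha}{\eta}\qquad\text{for all }\varepsilon,\eta\in(0,1]. \tag{11}
$$

*Proof.* There are finitely many choices of the sets $S_i$ in $T$ rounds, so we may fix one. The polynomials in Lemma 2 depend only on this choice, and not on the local rules.

Let $\delta$ be the probability in (11), and sample $G$ Hessians independently for each worker. By Fact 4, with probability at least $\delta^{G^n}$, all $G^n$ tuples satisfy the conditions in (11). On this event the $Q_J$ are bounded by a constant depending on $R$. Identity (10) then yields

$$
|V|\le C\varepsilon\,\eta^{-\nu G^n}.
$$

Apply Fact 3 with $e=\nu\max\{1,\deg V\}$. We get

$$
\delta^{G^n}\le C'\big(\varepsilon\,\eta^{-\nu G^n}\big)^{1/e},
\qquad\text{so}\qquad
\delta\le C''\varepsilon^{1/(eG^n)}\eta^{-\nu/e}.
$$

Since $\nu/e\le1$, this proves (11) with $\alpha=1/(eG^n)$. ∎

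### B.4 Proof of Theorems 2 and 3

**Theorem 2.** Letting $\varepsilon\to0$ in (11) shows that the set

$$
\Big\{\max_i\|z_i\|\le R,\ \ F=0,\ \ |\det M-1|\ge\eta\Big\}
$$

is null. Take the union over integers $R$ and over $\eta=1,\frac12,\frac13,\dots$ ∎

**Theorem 3.** Put $p=1+4/\alpha$. Apply (11) to cycle $k\ge1$, with $\varepsilon_k=k^{-4/\alpha}$ and $\eta_k=k^{-2}$. The probabilities are at most $C_Rk^{-2}$, so they are summable.

By the Borel–Cantelli lemma, almost every tuple of Hessians belongs, for each integer $R$, to only finitely many of these events. Fix such a tuple. Its records are bounded over time by some integer $R$. Hence, for all large $k$,

$$
\|F_k\|\le k^{-4/\alpha}\quad\Longrightarrow\quad|\det M_k-1|<k^{-2}. \tag{12}
$$

The error $x^k-x^\star$ is linear in $(b_1,\dots,b_n)$, so the linear terms for which it is $O(k^{-p})$ form a subspace. Suppose this subspace is the whole space. Apply (3) with $v$ equal to each standard basis vector. Since the $M_k$ are bounded, we get $\|F_k\|=O(k^{-p})$.

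The premise of (12) then holds for all large $k$. For sufficiently large $k_0$, it follows that

$$
\det(M_k\cdots M_{k_0})\ge\prod_{j\ge k_0}(1-j^{-2})\ge\tfrac12\qquad\text{for all }k\ge k_0 .
$$

So the method is not self-correcting. Therefore, whenever it is self-correcting, the subspace is proper and has measure zero. Fubini's theorem completes the proof. ∎

### B.5 Proof of the corollaries

**Corollary 1.** Fix Hessians for which Theorem 2 holds for all the countably many cycles. The linear terms for which $x^k\to x^\star$ in mean square form a subspace, and it suffices to show that this subspace is proper.

Suppose it is the whole space, and take $b_1=\Sigma v$ with the other $b_i$ zero. For a cycle drawn with probability $\pi>0$, independence and (3) give

$$
\mathbb E\|x^{k+1}-v\|^2\ge\pi\,\mathbb E\|M(x^k-v)-Fv\|^2\longrightarrow\pi\|Fv\|^2 .
$$

Thus every such cycle has $F=0$, and hence $\det M=1$. Now $x^k-v=-M_{k-1}\cdots M_0v$. A matrix of determinant one has squared Frobenius norm at least $d$. Summing the squared errors over the standard basis vectors $v$ contradicts convergence. ∎

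**Corollary 2.** Suppose coordinate $j$ is held by at most $n-2$ workers in every round. Take $L_i=I+(t_i-1)e_je_j^\top$ with $t_i\in[\frac12,2]$. All coefficient matrices are diagonal, so coordinate $j$ evolves on its own. It follows a fragmented cycle for a one-dimensional problem with Hessians $t_i$.

By Corollary 1, this cycle fails to converge for almost every choice of the $t_i$ and the linear terms, a contradiction. Each coordinate therefore contributes at least $n-2$ to the total overlap. ∎

## Appendix C. Generalization beyond linear rules

**Differentiable rules.** Let each worker return an arbitrary function of the coordinates of $x$ and $b_i$ in $S_i$. Assume that this function vanishes at the origin and is differentiable there, with a Jacobian that is Borel in $L_i$. These Jacobians define a linear cycle with the same sets.

If the nonlinear cycle $\Psi$ fixes the minimizer for all linear terms, then $\Psi(v;\Sigma v,0,\dots,0)=v$. Differentiating at $v=0$ gives $F=0$. For fragmented rounds and almost all Hessians, Theorem 2 then gives $\det M=1$.

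On the problem with $b_i\equiv0$, a local bound $\|\Psi^k(x)\|\le C\theta^k\|x\|$ with $\theta<1$ would imply $\|M^k\|\le C\theta^k$. This is incompatible with $\det M=1$. Such nonlinear rules therefore cannot make the minimizer exponentially stable either.

**Tuning with global information.** A countable union of null sets is null. Theorems 2 and 3 therefore remain true when the method is selected from any countable family after inspecting all the Hessians. This allows step sizes, preconditioners and partitions to be chosen from any finite-precision summary of the Hessians.
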